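# A Short Proof of the Convergence Rate of Deviation-Based FISTA

Claude

*Autonomous unpublished manuscript*

**Abstract**

Birgin, Grillo, and Helou proved that FISTA keeps its $O(1/k^2)$ rate when it is equipped with three deviation vectors, variable step sizes, and inexact proximal evaluations. We give a short proof of their theorem, under the same assumptions and with a slightly smaller bound. The one-step inequality is verified at a single point. It is then applied once per iteration, and each side of the result is a sum of three terms. The last three updates of the algorithm carry these terms, one each, to the next iteration, so no error terms have to be summed. The only external result used is the descent lemma for smooth functions.

**Keywords:** Convex Optimization, Accelerated Proximal Gradient Methods, Deviations

**MSC codes:** 90C25, 65K05, 68Q25

## 1 Introduction

### 1.1 Accelerated Proximal Gradient Methods

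FISTA [5] extends Nesterov's acceleration [11] to the sum of a smooth convex function and a nonsmooth one. Its optimality gap after $k$ iterations is $O(1/k^2)$. This rate survives an approximate computation of the proximal operator if the errors decay quickly enough [15], or if each error is small relative to the step taken in the same iteration [10, 6, 9]. Both kinds of error are treated together in [2].

### 1.2 Methods with Deviations

A deviation is a perturbation chosen on purpose, for instance by a neural network, subject to a bound that protects convergence. Forward-backward methods with deviations were studied in [1, 12]. Birgin, Grillo, and Helou [7] combined deviations with momentum and inexact proximal evaluations. In their method the gradient is evaluated away from the extrapolated point, and the perturbations are limited by a residual from the *previous* iteration. The results in Section 1.1, as stated, do not cover this situation.

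The main theorem of [7] is the $O(1/k^2)$ rate for this method. Its proof, the only earlier one that we know, passes through four lemmas. A one-step inequality is obtained through five identities for squared norms. Two instances of it are combined, and a further square is completed to produce a recursion with error terms. The weighted errors are then summed against the residuals, and the growth of the weights is estimated.

### 1.3 Contributions

We prove [7, Thm. 3.1] in full, using two observations.

1. Once the objective is replaced by the affine minorant that the iteration supplies, the free variable drops out of the one-step inequality. It suffices to check the inequality at the computed proximal point, which takes one identity for squared norms.
2. The objective of the proximal problem at a moving test point, plus the current error budget, is a potential on which the algorithm acts term by term. Passing to the next iteration requires no expansion of squares, no summation of errors, and no conventions for an iteration zero.

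The ingredients have the following sources. The statement of Lemma 3.1 is [7, Lem. 3.1] with the error bounds inserted, and it descends from [6, Prop. 5]. Affine minorants are used for inexact acceleration in [10] and [6, §5]. Testing at a convex combination of the last iterate and a minimizer is classical for exact methods; see [14], [8], [4, §10.7], and the recent account in [3, App. A]. Keeping the previous residual inside the potential appears, without acceleration, in [12, Lem. 2]. The growth estimate for the weights is the usual one [10, 13], also used in [7]. Our contribution is to arrange these ideas so that the intermediate computations of [7] become unnecessary.

### 1.4 Paper Organization

Section 2 recalls the problem and the algorithm. Section 3 proves the main theorem and then discusses the secondary result [7, Thm. 3.2] on the error budget. Section 4 concludes.

**Notation:** Throughout, $\langle\cdot,\cdot\rangle$ is the Euclidean inner product and $\|\cdot\|$ is its norm.

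## 2 Optimization problem and method

The problem is

$$\min_{x\in\mathbb R^n} F(x):=f(x)+g(x), \tag{1}$$

under the hypotheses of [7].

**Assumption A1** *The function $f:\mathbb R^n\to\mathbb R$ is convex and differentiable, and $\nabla f$ is Lipschitz with constant $L_f>0$.*

**Assumption A2** *The function $g:\mathbb R^n\to(-\infty,\infty]$ is convex, proper, and lower semicontinuous.*

**Assumption A3** *The function $F$ attains its minimum value $F_*$. Its set of minimizers is denoted by $X_*$.*

Under Assumption A1, convexity and the descent lemma [4, Lem. 5.7] give

$$0\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le \frac{L_f}{2}\|x-y\|^2,\qquad \forall x,y\in\mathbb R^n. \tag{2}$$

For $\rho>0$ and $\epsilon\ge0$, the set $J_g(w,\rho,\epsilon)$ of inexact proximal points consists of those $z$ for which $(w-z)/\rho$ is an $\epsilon$-subgradient of $g$ at $z$, that is,

$$g(x)\ge g(z)+\frac1\rho\langle w-z,x-z\rangle-\epsilon,\qquad\forall x\in\mathbb R^n. \tag{3}$$

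Since $g$ is proper, $g(z)$ is finite for every such $z$. We recall the method with its original line numbers.

---

**Algorithm 1:** Deviation-based FISTA [7]

**Input:** $x_0\in\mathbb R^n$, $\alpha\in[0,1]$, $R_0\ge0$, and, for $k\ge1$, numbers $\tau_k\in(0,1]$ and $\beta_{1,k},\beta_{2,k},\beta_{3,k}\ge0$ with $\beta_{1,k}+\beta_{2,k}+\beta_{3,k}\le1$.

1. $y_1=x_0$, $t_1=1$
2. **for** $k=1,2,\dots$ **do**
3. $\quad\rho_k=\tau_k/L_f$
4. $\quad$choose $\Delta y_k$ with $\frac{(1-\tau_k)\tau_k}{2\rho_k}\|\Delta y_k\|^2\le\beta_{1,k}R_{k-1}$
5. $\quad\tilde y_k=y_k+(1-\tau_k)\Delta y_k$
6. $\quad$choose $\Delta w_k$ with $\frac1{2\rho_k}\|\Delta w_k\|^2\le\beta_{2,k}R_{k-1}$
7. $\quad w_k=y_k-\rho_k\nabla f(\tilde y_k)+\Delta w_k$
8. $\quad\epsilon_k=\beta_{3,k}R_{k-1}$
9. $\quad$choose $z_k\in J_g(w_k,\rho_k,\epsilon_k)$
10. $\quad$choose $\Delta z_k$ with $F(z_k+\Delta z_k)\le F(z_k)$
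11. $\quad x_k=z_k+\Delta z_k$
12. $\quad t_{k+1}=\frac12\Big(1+\sqrt{1+4\frac{\tau_k}{\tau_{k+1}}t_k^2}\Big)$
13. $\quad y_{k+1}=x_k+\frac{t_k-1}{t_{k+1}}(x_k-x_{k-1})-\frac{t_k}{t_{k+1}}(\Delta z_k+\Delta w_k)$
14. $\quad R_k=(1-\alpha)\frac{\tau_kt_k^2}{\tau_{k+1}t_{k+1}^2}\,\frac{1-\tau_k}{2\rho_k}\|z_k-y_k+\tau_k\Delta y_k\|^2$
15. **end for**

---

Clearly $t_k\ge1$ and $R_{k-1}\ge0$. We call $R_{k-1}$ the budget of iteration $k$, because lines 4, 6, and 8 add up to

$$\tau_k(1-\tau_k)\|\Delta y_k\|^2+\|\Delta w_k\|^2+2\rho_k\epsilon_k\le2\rho_kR_{k-1}. \tag{4}$$

## 3 Convergence results

The main result is Theorem 3.1, and it rests on one lemma. All sequences below come from an arbitrary run of Algorithm 1. We write

$$p_k:=z_k-\Delta w_k,\qquad r_k:=\frac{1-\tau_k}{2\rho_k}\|z_k-y_k+\tau_k\Delta y_k\|^2,\qquad A_k:=2\rho_kt_k^2 .$$

**Lemma 3.1** *Under Assumptions A1 and A2, for all $k\ge1$ and $x\in\mathbb R^n$,*

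$$F(x_k)+\frac{\|p_k-x\|^2}{2\rho_k}+r_k\;\le\;F(x)+\frac{\|y_k-x\|^2}{2\rho_k}+R_{k-1}. \tag{5}$$

**Proof:** We omit the index $k$, except in $x_k$ and $R_{k-1}$. With $d=z-y$, the cross terms cancel in

$$\tau\|z-\tilde y\|^2+2\rho r=\tau\|d-(1-\tau)\Delta y\|^2+(1-\tau)\|d+\tau\Delta y\|^2=\|d\|^2+\tau(1-\tau)\|\Delta y\|^2. \tag{6}$$

By (2) and (3), the affine function

$$\ell(x):=f(\tilde y)+\langle\nabla f(\tilde y),x-\tilde y\rangle+g(z)+\frac1\rho\langle w-z,x-z\rangle-\epsilon$$

satisfies $\ell\le F$ and $\ell(z)\ge F(z)-\frac{L_f}{2}\|z-\tilde y\|^2-\epsilon$. By line 7, its gradient is $(y-p)/\rho$. Hence the function $x\mapsto 2\rho\,\ell(x)+\|y-x\|^2-\|p-x\|^2$ has zero gradient, and so equals its value at $z$. Therefore

$$\begin{aligned}
2\rho F(x)+\|y-x\|^2-\|p-x\|^2
&\ge 2\rho\,\ell(z)+\|d\|^2-\|\Delta w\|^2\\
&\ge 2\rho F(z)-\tau\|z-\tilde y\|^2+\|d\|^2-\|\Delta w\|^2-2\rho\epsilon &&\text{as }\rho L_f=\tau\\
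&= 2\rho\big(F(z)+r\big)-\tau(1-\tau)\|\Delta y\|^2-\|\Delta w\|^2-2\rho\epsilon &&\text{by (6)}\\
&\ge 2\rho\big(F(x_k)+r-R_{k-1}\big) &&\text{by (4), lines 10–11.}
\end{aligned}$$

This is (5). □

The second bound in the next theorem is exactly [7, Thm. 3.1].

**Theorem 3.1** *Let Assumptions A1–A3 hold, let $x_*\in X_*$, and set*

$$C:=\|x_0-x_*\|^2+2\rho_1R_0,\qquad \overline\tau_k:=\Big(\frac1k\sum_{i=1}^k\sqrt{\tau_i}\Big)^2 .$$

*Then, for all $k\ge1$,*

$$F(x_k)-F_*\;\le\;\frac{2L_f\,C}{\big(\sqrt{\tau_1}+k\sqrt{\overline\tau_k}\big)^2}\;\le\;\frac{2}{k^2}\frac{L_f}{\overline\tau_k}\,C. \tag{7}$$

**Proof:** Apply (5) at the point

$$m_k:=\Big(1-\frac1{t_k}\Big)x_{k-1}+\frac1{t_k}x_*,$$

subtract $F_*$, and multiply by $A_k$. This gives $V_k\le U_k$, where

$$\begin{aligned}
V_k&:=A_k\big(F(x_k)-F_*\big)+\|t_k(p_k-m_k)\|^2+A_kr_k,\\
U_k&:=A_k\big(F(m_k)-F_*\big)+\|t_k(y_k-m_k)\|^2+A_kR_{k-1}.
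\end{aligned}$$

Lines 12, 13, and 14 compare the three terms of $U_{k+1}$ with those of $V_k$, in this order.

- Line 12 gives $A_{k+1}(1-1/t_{k+1})=A_k$. By the convexity of $F$,
$$A_{k+1}\big(F(m_{k+1})-F_*\big)\le A_k\big(F(x_k)-F_*\big). \tag{8}$$

- Since $\Delta z_k+\Delta w_k=x_k-p_k$, line 13 reads $t_{k+1}y_{k+1}-(t_{k+1}-1)x_k=t_kp_k-(t_k-1)x_{k-1}$. Subtracting $x_*$ gives
$$t_{k+1}(y_{k+1}-m_{k+1})=t_k(p_k-m_k). \tag{9}$$

- Line 14 reads
$$A_{k+1}R_k=(1-\alpha)A_kr_k\le A_kr_k. \tag{10}$$

Thus $U_{k+1}\le V_k\le U_k$. Since $t_1=1$, $y_1=x_0$, and $m_1=x_*$, we have $U_1=C$. Hence

$$A_k\big(F(x_k)-F_*\big)\le V_k\le C. \tag{11}$$

Finally, dropping the $1$ under the root in line 12 gives $\sqrt{\tau_{k+1}}\,t_{k+1}\ge\sqrt{\tau_k}\,t_k+\frac12\sqrt{\tau_{k+1}}$. So $2\sqrt{\tau_k}\,t_k\ge\sqrt{\tau_1}+\sum_{i=1}^k\sqrt{\tau_i}$, that is,

$$A_k=\frac{2\tau_kt_k^2}{L_f}\ge\frac{\big(\sqrt{\tau_1}+k\sqrt{\overline\tau_k}\big)^2}{2L_f}. \tag{12}$$

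Inequalities (11) and (12) give (7). □

This completes the proof of the main theorem. For $\tau_k\equiv1$ and $R_0=0$, the first bound in (7) is the classical FISTA bound $2L_f\|x_0-x_*\|^2/(k+1)^2$ of [5, Thm. 4.4]. The value $F(x_0)$ never appears, so it may be infinite.

**Remark 3.1** The perturbations add so little to the argument because the budget behaves like one more coordinate. Identify $\mathbb R^n$ with $\mathbb R^n\times\{0\}$, and put $Y_k=(y_k,\sqrt{2\rho_kR_{k-1}})$ and $P_k=(p_k,\sqrt{2\rho_kr_k})$. Then (5) becomes

$$2\rho_k\big(F(x_k)-F(x)\big)\le\|Y_k-x\|^2-\|P_k-x\|^2,$$

which has the form of the error-free proximal gradient inequality. For $\alpha=0$, lines 13 and 14 merge into the single rule $t_{k+1}(Y_{k+1}-m_{k+1})=t_k(P_k-m_k)$. The constant $C$ is the squared initial distance $\|Y_1-x_*\|^2$.

The same inequalities control the budget. The first bound below is the first assertion of [7, Thm. 3.2].

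**Corollary 3.1** *In the setting of Theorem 3.1,*

$$R_k\le\frac{2L_f\,C}{(k+1)^2\,\overline\tau_{k+1}}\quad\text{for all }k\ge1,\qquad\text{and}\qquad \alpha\sum_{k=1}^\infty(k+1)^2\,\overline\tau_{k+1}R_k\le2(1-\alpha)L_f\,C.$$

**Proof:** All terms of $U_{k+1}$ are nonnegative, so $A_{k+1}R_k\le U_{k+1}\le C$. Keeping the factor $1-\alpha$ in (10) gives $\alpha A_kr_k\le U_k-U_{k+1}$, and hence $\alpha\sum_kA_{k+1}R_k\le(1-\alpha)C$. Both claims now follow from (12). □

The second assertion of [7, Thm. 3.2] is that $R_k=o(1/k^3)$ whenever $\alpha>0$ and $\inf_k\tau_k>0$. It is deduced there from summability, but a summable nonnegative sequence need not be $o(1/k)$. The following example shows that the assertion fails in this generality. The main theorem is unaffected.

**Example 3.1** Take $n=1$, $f(x)=\frac12\max\{x,0\}^2$, $g=0$, $L_f=1$, $x_0=1$, $R_0=0$, $\alpha=\tau_k=\frac12$, and all $\beta_{i,k}=0$. Then $p_k=z_k=y_k-\frac12\max\{y_k,0\}$, and lines 10–11 allow any $x_k\le0$. Let $x_*=0$ and $v_k:=t_k(y_k-m_k)$, so that $v_1=1$. By (9) and the definition of $m_{k+1}$,

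$$v_{k+1}=v_k+t_k(z_k-y_k),\qquad t_{k+1}y_{k+1}=v_{k+1}+(t_{k+1}-1)x_k .$$

In particular, $v_{k+1}$ is known before $x_k$ is chosen. Choose $x_k=0$ if $k+1$ is a power of $8$, and $x_k=-v_{k+1}/(t_{k+1}-1)$ otherwise.

If $k=8^j$ with $j\ge0$, then $y_k=v_k/t_k$ and $v_{k+1}=v_k/2$. For every other $k$, we have $y_k=0$ and $v_{k+1}=v_k$. By induction all $v_k$ are positive, so the choices are admissible. At $k=8^j$ we have $v_k=2^{-j}$, and line 14 gives $R_k=v_k^2/(16t_{k+1}^2)$. Line 12 gives $t_{k+1}\le t_k+1$, so $t_{k+1}\le k+1\le2k$. Hence $k^3R_k\ge2^j/64\to\infty$ along this subsequence.

## 4 Conclusion and future work

The $O(1/k^2)$ rate of deviation-based FISTA follows from one inequality, checked at one point, and from a term-by-term reading of the last three updates. The argument covers every choice of deviations, tolerances, and step sizes allowed in [7].

Example 3.1 relies on the freedom in $\Delta z_k$, whereas the experiments of [7] take $\Delta z_k=0$. We have not determined whether $R_k=o(1/k^3)$ holds under that restriction.

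## References

[1] S. Banert, J. Rudzusika, O. Öktem, and J. Adler. Accelerated forward-backward optimization using deep learning. *SIAM Journal on Optimization*, 34(2):1236–1263, 2024.

[2] M. Barré, A. Taylor, and F. Bach. A note on approximate accelerated forward-backward methods with absolute and relative errors, and possibly strongly convex objectives. arXiv:2106.15536, 2021.

[3] H. H. Bauschke and W. M. Moursi. Understanding FISTA's weak convergence: A step-by-step introduction to the 2025 milestone. arXiv:2601.15398, 2026.

[4] A. Beck. *First-Order Methods in Optimization*. SIAM, Philadelphia, PA, 2017.

[5] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, 2(1):183–202, 2009.

[6] Y. Bello-Cruz, M. L. N. Gonçalves, and N. Krislock. On inexact accelerated proximal gradient methods with relative error rules. arXiv:2005.03766, 2020 (the version whose numbering is cited). See also: On FISTA with a relative error rule. *Computational Optimization and Applications*, 84(2):295–318, 2023.

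[7] E. G. Birgin, G. R. S. Grillo, and E. S. Helou. A proximal gradient method with learned deviations and inertial acceleration. Preprint, July 1, 2026.

[8] A. Chambolle and C. Dossal. On the convergence of the iterates of the "Fast Iterative Shrinkage/Thresholding Algorithm". *Journal of Optimization Theory and Applications*, 166(3):968–982, 2015.

[9] G. R. S. Grillo, E. S. Helou, and S. A. Santos. Inexact FISTA-like methods with adaptive backtracking. *Computational Optimization and Applications*, 93(3):1259–1304, 2026.

[10] R. D. C. Monteiro and B. F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM Journal on Optimization*, 23(2):1092–1125, 2013.

[11] Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Doklady Akademii Nauk SSSR*, 269(3):543–547, 1983.

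[12] H. Sadeghi, S. Banert, and P. Giselsson. Forward–backward splitting with deviations for monotone inclusions. arXiv:2112.00776, 2021.

[13] K. Scheinberg, D. Goldfarb, and X. Bai. Fast first-order methods for composite convex optimization with backtracking. *Foundations of Computational Mathematics*, 14(3):389–417, 2014.

[14] P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.

[15] S. Villa, S. Salzo, L. Baldassarre, and A. Verri. Accelerated and inexact forward-backward algorithms. *SIAM Journal on Optimization*, 23(3):1607–1633, 2013.
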